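# Counting Matchings in Colored Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a graph whose edges carry any number of colors, we consider the matchings with at most $r_i$ edges of color $i$, for every $i$. Suppose the graph has $m$ edges and maximum degree $\Delta$. We show that these matchings can be counted with relative error $\varepsilon$, and sampled almost uniformly, in randomized polynomial time, provided every quota $r_i$ is at least $C\Delta^{10}\log^5(m/\varepsilon)$. The exponent of the running time does not depend on the number of colors. The result extends to weighted edges, and to exact quotas when every color keeps enough free edges. In the weighted problem some polynomial dependence on the degree is necessary, since approximation is NP-hard when the quotas are a small constant times the weighted degree. We also give a fully polynomial randomized approximation scheme for the number of matchings of an arbitrary graph that satisfy a fixed number of budgets with nonnegative costs. The matchings are not required to be perfect.

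**Key words** colored matchings, requirement vector, approximate counting, Markov chain, budget constraint.

## 1 Introduction

Given a graph whose edges are partitioned into color classes $E_1,\dots,E_k$, and a requirement vector $(r_1,\dots,r_k)$, consider the solutions $x=(x_e)$ of

$$\sum_{e\ni v}x_e\le 1\quad\text{for every node } v, \tag{1}$$

$$\sum_{e\in E_i}x_e\le r_i\quad\text{or}\quad \sum_{e\in E_i}x_e= r_i,\qquad i=1\text{ to }k, \tag{2}$$

$$x_e=0\text{ or }1\quad\text{for every edge } e. \tag{3}$$

Karzanov [13] and Yi, Murty and Spera [19] determined when $K(n,n)$ with two colors has a perfect matching with a given requirement vector. The proof in [19] corrects a nearly feasible matching with the help of a small subgraph. For fixed $k$, existence can be decided in randomized polynomial time [16]; see [5] for recent deterministic results. When $k$ is part of the input, the system contains three dimensional matching. Optimization under such quotas is studied in [14].

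We ask how many solutions there are, and how to choose one at random. Without (2) this was answered by Jerrum and Sinclair [10], and for perfect matchings in [11, 17]. A single constraint on the size of the matching is treated in [9, 10]. Sampling without (2) and rejecting the failures loses a factor for each color, so it takes exponential time when there are many colors. In a bipartite graph, (1)–(3) is an intersection of three matroids, while the scheme in [17] is for two. Results on hypergraph matchings and the hard-core model, such as [2, 12], need a special structure or small weights.

We prove the following.

* Any number of quotas can be handled in polynomial time if each is at least $CD^{10}\log^5(m/\varepsilon)$, where $D$ bounds the weighted degree (Theorem 2). Exact quotas need a condition on free edges, (B) below. Corollary 1 applies this to exact requirement vectors for partial matchings in $K(n,n)$.
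* In every graph, the matchings satisfying a fixed number of budgets with nonnegative binary costs have a fully polynomial randomized approximation scheme (Theorem 3). This contains both the counting of matchings [10] and of multidimensional knapsack solutions [3, 15].
* For quotas equal to a small constant times $D$, approximation is NP-hard (Theorem 4).

To our knowledge these results are new. For $D\ge\log m$ and constant $\varepsilon$, they show that the quota size needed for tractability is $D^{\Theta(1)}$.

The main proof takes the union of two random solutions, as in [10]. Its one-edge components are used to correct the color counts, much as the small subgraph is used in [19]. Summing over these components replaces each hard quota by a smooth concave potential on the other components. Concavity then gives a spectral gap that does not depend on $k$.

We do not settle the approximate counting of *perfect* matchings with exactly $r$ red edges in an arbitrary graph. Also, the quota size in Theorem 2 depends on $\varepsilon$, and we do not expect the exponent 10 to be best possible.

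## 2 Some Preliminaries

The graph $G$ has $m\ge2$ edges and no loops or isolated nodes. Parallel edges are allowed. Each color is either *bounded* or *exact*, according to the form that (2) takes. A *solution matching* is a solution of (1)–(3), and $\Omega$ is the set of these.

Edge $e$ has a rational *activity* $\lambda_e>0$. Put
$$w(S)=\prod_{e\in S}\lambda_e,\qquad Z=\sum_{M\in\Omega}w(M),\qquad \pi(M)=w(M)/Z .$$
A node not covered by a matching is *exposed*. An edge is *free* if both its ends are exposed. In Sections 2 to 6, $C$ denotes an absolute constant that may change from line to line.

**PROBLEM 1** Input: $G$, its colors, quotas and activities, and $0<\varepsilon<1/2$. Output needed: a number that lies within a factor $1\pm\varepsilon$ of $Z$ with probability at least $3/4$, and a solution matching whose distribution is within total variation distance $\varepsilon$ of $\pi$.

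We use two conditions.

**(A)** The activities at each node sum to at most $D$, where $D\ge1$.

**(B)** In every matching with at most $r_j$ edges of each color $j$, the free edges of each exact color $i$ have total activity at least $r_i$.

Condition (B) is empty if all colors are bounded. It implies that a solution matching can be built greedily. Let $R=\min_i r_i$ and $p=1/(1+2D)$.

**LEMMA 1** *Assume (A) and (B), and let $M$ have distribution $\pi$.*

*(i) $\Pr(e\in M)\le\lambda_e$ for every edge $e$.*

*(ii) Let $V_0$ be a set of at most $R/(2D)$ nodes. Let $\mathcal A$ be an event of positive probability which specifies, for each node of $V_0$, either its covering edge or that it is exposed. If $v$ is neither in $V_0$ nor on a specified edge, then $\Pr(v\text{ is exposed}\mid\mathcal A)\ge p$.*

**Proof.** We prove (ii). Let $e$ be an edge at $v$, of color $i$. Let $w_e$ be the total weight of the matchings in $\mathcal A$ that contain $e$, and $w_0$ that of the matchings in $\mathcal A$ that leave $v$ exposed.

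If $i$ is bounded, deleting $e$ shows that $w_e\le\lambda_ew_0$.

If $i$ is exact, replace $e$ by an edge $f$ of color $i$ that is free in $M$ and avoids $V_0$. These edges have total activity at least $r_i-D|V_0|\ge r_i/2$. The new matching lies in $\mathcal A$, leaves $v$ exposed, and arises from at most $r_i$ choices of $f$. So $w_er_i/2\le\lambda_er_iw_0$.

Summing over $e$ gives $\sum_e w_e\le 2Dw_0$, which is (ii). With $V_0=\emptyset$ the factor 2 is not lost, and we get (i). ∎

The next lemma uses the Bochner method for spectral gaps [1]. Related eigenvalue conditions appear in [2, 4], and we claim no novelty for the method. We need a version that bounds the interaction matrix only from above.

For a function $f$ on $\{0,1\}^d$, let $\partial_jf$ be its value with $x_j=1$ minus its value with $x_j=0$.

**LEMMA 2** *There is an absolute constant $\eta>0$ with the following property. Let $\nu$ be the distribution on $\{0,1\}^d$ proportional to $e^{H}$. Put $J_{jl}=\partial_j\partial_lH$ for $j\ne l$, and $J_{jj}=0$. Suppose that at every point the largest eigenvalue of $J$ is at most $\eta$, and $\sum_lJ_{jl}^2\le\eta$ for all $j$. Then every function $f$ satisfies*
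$$\operatorname{Var}_\nu f\le\tfrac12\sum_j\mathbb E_\nu(\partial_jf)^2 .$$

**Proof.** Let $p_j$ be the probability that $x_j=1$ given the other coordinates, and let $s_j=p_j(1-p_j)$. The operator $Q_jf=(x_j-p_j)\partial_jf$ is an orthogonal projection in $L^2(\nu)$, and $\|Q_jf\|^2=\mathbb E\,s_j(\partial_jf)^2$. Put $z_j=s_j\partial_jf$.

Fix $j\ne l$ and condition on all other coordinates, so that $J_{jl}$ is a number. Let $q_{ab}$ be the distribution of $(x_j,x_l)$, with marginals $\alpha_a$ and $\beta_b$. Write
$$S=\alpha_0\alpha_1\beta_0\beta_1,\qquad \Pi=q_{00}q_{01}q_{10}q_{11},\qquad q_{ab}=\alpha_a\beta_b+(-1)^{a+b}\tau S .$$
Each conditional probability is within a factor $e^{|J_{jl}|}$ of the corresponding marginal. Also $\tau S=q_{01}q_{10}(e^{J_{jl}}-1)$. Hence
$$\tau=J_{jl}+O(J_{jl}^2),\qquad (\Pi/S)\,\alpha_a\beta_b=q_{ab}\,s_js_l\,(1+O(|J_{jl}|)). \tag{4}$$

Let $u_b$ be the value of $\partial_jf$ when $x_l=b$, and $v_a$ the value of $\partial_lf$ when $x_j=a$. The conditional expectation of $Q_jf\cdot Q_lf$ equals
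$$\sum_{a,b}(-1)^{a+b}\frac{q_{ab}\,q_{1-a,b}\,q_{a,1-b}}{\alpha_a\beta_b}\,u_bv_a=\frac\Pi S\sum_{a,b}\frac{(-1)^{a+b}u_bv_a}{1+(-1)^{a+b}\tau\alpha_a\beta_b}.$$
Expand the fractions to first order in $\tau$. The terms of order zero add up to $(u_1-u_0)(v_1-v_0)=(\partial_j\partial_lf)^2\ge0$. By (4), the other terms give
$$\langle Q_jf,Q_lf\rangle\ge-\mathbb E[J_{jl}z_jz_l]-C\,\mathbb E[J_{jl}^2|z_jz_l|].$$
Sum over $j\neq l$. By the hypotheses the sum is at least $-C\eta\sum_j\mathbb Ez_j^2$. For small $\eta$ this is at least $-\frac12\sum_j\|Q_jf\|^2$.

So $Q=\sum_jQ_j$ satisfies $\|Qf\|^2\ge\frac12\langle f,Qf\rangle$, and its nonzero eigenvalues are at least $1/2$. Its kernel consists of the constants. Therefore $\operatorname{Var}f\le2\sum_j\|Q_jf\|^2$, and $s_j\le1/4$ completes the proof. ∎

## 3 Two Procedures

Call an edge set an *almost solution* if it satisfies (2) and becomes a matching after at most two edges are deleted.

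**PROCEDURE 1: To convert an almost solution into a solution matching.** Delete as few edges as possible to obtain a matching. For each deleted edge of an exact color, add a free edge of that color, which exists by (B). Make all choices by a fixed rule.

Let $\rho(S)$ be the result of applying this to $S$. It differs from $S$ in at most four edges, and $\rho(S)=S$ for $S\in\Omega$.

**PROCEDURE 2: To take one random step from a solution matching $M$.** With probability $1/2$ do nothing. Otherwise choose a set $T$ uniformly among the sets of at most ten edges. If $M'=M\triangle T$ lies in $\Omega$, move to $M'$ with probability $\min(1,w(M')/w(M))$.

The transition matrix $P$ of Procedure 2 is reversible with respect to $\pi$ and has nonnegative eigenvalues. Its Dirichlet form is
$$\mathcal E(g)=\tfrac12\sum_{M,M'}\pi(M)P(M,M')\big(g(M)-g(M')\big)^2 .$$

For a function $g$ on $\Omega$ and an almost solution $S$, put
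$$\psi(S)=\max\big(g(\rho(S))-g(\rho(S'))\big)^2,$$
where the maximum is over almost solutions $S'$ with $|S\triangle S'|\le2$.

Suppose all activities lie in $[1/K,K]$. Each matching has at most $(m+1)^4$ preimages under $\rho$, and $w(S)\le K^4w(\rho(S))$. The matchings $\rho(S)$ and $\rho(S')$ differ in at most ten edges. Hence, summing over almost solutions,
$$\sum_S\frac{w(S)}Z\le(mK)^C,\qquad\sum_S\frac{w(S)}Z\,\psi(S)\le(mK)^C\,\mathcal E(g). \tag{5}$$

## 4 The Union of Two Solution Matchings

In this section and the next we assume (A) and (B). Fix $0<\delta<1/2$ and put
$$\Lambda=\log(m/\delta),\qquad L=\lceil c_1D\Lambda\rceil,\qquad\theta=p^2/16,$$
where $c_1\ge20$ is a large absolute constant. We assume that
$$R\ge C_0D^{10}\Lambda^5, \tag{6}$$
where $C_0$ is large compared with $c_1$. Then $R$ exceeds both $L^4\theta^{-3}$ and $\Lambda^2L^3\theta^{-2}$ by as large a constant factor as we wish.

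Let $I,F$ be independent samples from $\pi$, and let $U$ be their union as a multiset. It consists of doubled edges and of the paths and even cycles of $I\triangle F$. We call these paths and cycles its *components*.

Let $t_i\le2r_i$ be the number of edges of color $i$ in $U$, counted with multiplicity. Call color $i$ *active* if $t_i>r_i$. Every exact color is active. A one-edge component of an active color is a *spare edge*, and $N_i$ is the number of spare edges of color $i$.

**Definition 1:** The union $U$ is *good* if every component has at most $L$ edges, and $N_i\ge\theta r_i$ for every active color $i$.

**LEMMA 3** *$U$ is good with probability at least $1-\delta$.*

**Proof.** Fix $I$ and a starting node. Reveal the edge of $F$ at this node, follow the edge of $I$ at its other end, and repeat. Unless the walk has already ended or closed up, Lemma 1 shows that each query finds an exposed node with probability at least $p$. So a component with more than $L$ edges exists with probability at most $2m(1-p)^{\lfloor L/2\rfloor}\le\delta/2$.

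If $i$ is active, one of $I,F$ has more than $r_i/2$ edges of color $i$. Fix $I$ such that $T=I\cap E_i$ has more than $r_i/2$ edges. Each edge of $T$ that is free in $F$ is a one-edge component. Let $\mathcal B$ be the event that fewer than $p^2|T|/8$ edges of $T$ are free in $F$. Put $s=\lceil c_1\Lambda/p^2\rceil$. By (6), $s\le|T|/2$ and $2s\le R/(2D)$.

Take any $s$ edges of $T$ and examine them in turn. Query the first end of an edge, and query its second end if the first is exposed. If an edge of $F$ is revealed, it meets at most one other edge of $T$, which we skip. By Lemma 1, the probability that none of the $s$ edges is free is at most $(1-p^2)^{s/2}\le e^{-p^2s/2}$.

On the other hand, when $\mathcal B$ holds, a uniformly random set of $s$ edges of $T$ contains no free edge with probability at least $(1-p^2/4)^s\ge e^{-p^2s/3}$. Hence $\Pr(\mathcal B)\le e^{-p^2s/6}\le\delta/(4m)$. Sum over the colors and over the two roles of $I$ and $F$. ∎

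Now fix a good union $U$. A *split* is an ordered pair of solution matchings with union $U$. Since $w(I)w(F)$ depends only on $U$, the pair $(I,F)$ is a uniformly random split when $U$ is given. From here on $i$ ranges over the active colors, because the other quotas hold automatically.

Number the components other than spare edges from 1 to $d$. Each has two alternating halves, one of which may be empty. A split is described by two pieces of data:

* a vector $x\in\{0,1\}^d$, which says which half of each component goes to the first matching;
* the sets $Y_i$ of spare edges of color $i$ that go to the first matching.

Let $v_{ij}$ be the number of edges of color $i$ in half 1 of component $j$, minus the number in half 0. Then
$$\sum_i|v_{ij}|\le L,\qquad\sum_j|v_{ij}|\le2r_i. \tag{7}$$
Put $X_i(x)=\sum_jv_{ij}(x_j-\frac12)$. The first matching has $t_i/2+z$ edges of color $i$, where $z=X_i+|Y_i|-N_i/2$. Both matchings meet the quota of color $i$, whether bounded or exact, precisely when
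$$z\in\{-b_i,-b_i+1,\dots,b_i\},\qquad b_i=r_i-t_i/2 .$$
So the number of splits with a given $x$ is
$$W(x)=\prod_i\Phi_i(X_i(x)),\qquad \Phi_i(X)=\sum_{z=-b_i}^{b_i}\binom{N_i}{N_i/2+z-X},$$
where a binomial coefficient out of range is 0.

**LEMMA 4** *For each active color there is an even, twice differentiable function $h_i$ on $\mathbb R$ with the following properties, where $N=N_i$.*

*(i) $|h_i''|\le C/N$ and $h_i''\le CN^{-3/2}$, and $h_i''$ has Lipschitz constant at most $CN^{-3/2}$.*

*(ii) Suppose $N/2+b_i-X$ is an integer. Then $\Phi_i(X)\le e^{h_i(X)}$. If also $|X|\le N/10$, then $\Phi_i(X)\ge(1-\frac1{2m})e^{h_i(X)}$.*

**Proof.** For $|y|\le N/4$ put $\gamma(y)=\log\binom N{N/2+y}$, using the gamma function. Extend $\gamma$ to a $C^2$ function on $\mathbb R$ by keeping $\gamma''$ constant outside this interval.

Recall that $(\log\Gamma)''(u)=\sum_{j\ge0}(u+j)^{-2}$. This gives $1/N\le-\gamma''\le6/N$, and $|\gamma'''|\le C/N^2$ except at two points. It also shows that the second derivative of $\log\binom N{N/2+y}$ decreases as $|y|$ grows. So $\gamma(y)\ge\log\binom N{N/2+y}$ for all $|y|\le N/2$. Define
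$$h_i(X)=\log\sum_{z=-b_i}^{b_i}e^{\gamma(z-X)} .$$
This function is even, and $\Phi_i\le e^{h_i}$.

Give $z$ the distribution $q(z)=e^{\gamma(z-X)-h_i(X)}$, and let $z^*$ be a mode. For $j\ge0$ we have $q(z^*+j+1)\le e^{-j/N}q(z^*+j)$, and likewise to the left of $z^*$. So on either side, $|z-z^*|$ is stochastically dominated by the distribution on $j\ge0$ proportional to $e^{-j(j-1)/(2N)}$. Therefore
$$\mathbb E|z-z^*|^3\le CN^{3/2},\qquad\Pr(|z-z^*|\ge N/10)\le Ce^{-N/C}\le\frac1{2m}.$$
The mode is a point of the range nearest to $X$, so $|z^*-X|\le|X|+1/2$. If $|X|\le N/10$, it follows that $|z-X|\le N/4$ with probability at least $1-1/(2m)$. This proves (ii).

With all derivatives of $\gamma$ evaluated at $z-X$,
$$h_i''=\mathbb E\gamma''+\operatorname{Var}\gamma',\qquad-h_i'''=\mathbb E\gamma'''+3\operatorname{Cov}(\gamma',\gamma'')+\mathbb E(\gamma'-\mathbb E\gamma')^3 .$$
The second identity holds at all but finitely many points. Since $\gamma'$ has Lipschitz constant $6/N$, the moment bound gives $|h_i''|\le C/N$ and $|h_i'''|\le CN^{-3/2}$.

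Finally, the sequence $e^{h_i(X+j)}$, $j\in\mathbb Z$, is a convolution of two log-concave sequences, and so is log-concave. Thus $h_i''\le0$ somewhere in $[X-1,X+1]$. The Lipschitz bound now gives $h_i''(X)\le CN^{-3/2}$. ∎

Put $H(x)=\sum_ih_i(X_i(x))$, and let $\nu$ be the distribution proportional to $e^H$. Call $x$ *central* if $|X_i(x)|\le N_i/L$ for all $i$.

**LEMMA 5** *The conclusion of Lemma 2 holds for $\nu$. The points that are not central have $\nu$-probability at most $\delta/(8m)$.*

**Proof.** For $j\ne l$ we have $J_{jl}(x)=\sum_iv_{ij}v_{il}h_i''(\xi_{ijl})$, where $|\xi_{ijl}-X_i(x)|\le2L$. By (7), Lemma 4 and $N_i\ge\theta r_i$,
$$|J_{jl}|\le\frac{CL^2}{\theta R},\qquad\sum_l|J_{jl}|\le\frac{CL}\theta,\qquad\sum_lJ_{jl}^2\le\frac{CL^3}{\theta^2R}\le\eta .$$

Put $\kappa_i=\max(0,-h_i''(X_i(x)))$. By Lemma 4, $|h_i''(\xi_{ijl})+\kappa_i|\le CLN_i^{-3/2}$. The matrix with entries $-\sum_i\kappa_iv_{ij}v_{il}$ is negative semidefinite. It differs from $J$ by a symmetric matrix whose absolute row sums are at most
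$$\frac{CL^2}{\theta R}+\max_j\sum_i|v_{ij}|\cdot2r_i\cdot\frac{CL}{N_i^{3/2}}\le\frac{CL^2}{\theta^{3/2}R^{1/2}}\le\eta .$$
Here the first term accounts for the diagonal. So the largest eigenvalue of $J$ is at most $\eta$, and Lemma 2 applies.

The tail bound follows by the argument of Gromov and Milman [7]. The distribution $\nu$ is invariant under complementing $x$, so $\mathbb EX_i=0$. Let $V=2Lr_i$, which is at least $\sum_jv_{ij}^2$. Put $\phi(t)=\mathbb Ee^{tX_i}$. For $t^2V\le1$, Lemma 2 applied to $e^{tX_i/2}$ gives
$$\phi(t)-\phi(t/2)^2\le\tfrac12t^2V\phi(t).$$
Iterating this inequality,
$$\phi(\pm V^{-1/2})\le\prod_{n\ge0}\big(1-\tfrac124^{-n}\big)^{-2^n}\le C .$$
Hence, by (6),
$$\nu(|X_i|>N_i/L)\le C\exp\Big(-\theta\sqrt{R/(2L^3)}\Big)\le\frac{\delta}{8m^2}.$$
Sum over the at most $m$ active colors. ∎

## 5 Conditions for Rapid Mixing

**THEOREM 1** *Assume (A), (B) and (6), and let all activities lie in $[1/K,K]$. Then every function $g:\Omega\to[0,1]$ satisfies*
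$$\operatorname{Var}_\pi g\le(mK)^C\,\mathcal E(g)+\delta .$$

**Proof.** Fix a good union $U$, and let $n_U=\sum_xW(x)$ be its number of splits. Let $\Psi_U$ be the sum of $\psi(S)$ over all ordered pairs $(S,T)$ of almost solutions with multiset union $U$. We first prove that
$$\operatorname{Var}(g(I)\mid U)\le m^C\,\Psi_U/n_U+\delta/4. \tag{8}$$
Let $f(x)$ be the mean of $g(I)$ given $U$ and $x$, with $f(x)=0$ if $W(x)=0$. The variance in (8) is the expected variance given $x$, plus the variance of $f(x)$. We bound these in turn.

*The variance given $x$.* Given $x$, the sets $Y_i$ are independent. By the Efron–Stein inequality it suffices to vary one $Y_i$ with the others fixed. This set is uniform among the subsets of $N=N_i$ edges whose sizes lie in an interval.

Two independent uniform subsets of the same size are joined by at most $N$ exchanges of one element, taken in random order. By symmetry each intermediate subset is uniform. So the expected variance given the size is at most $N^2\,\mathbb E\psi$.

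Let $q(y)$ be the probability of size $y$, and $g_y$ the mean of $g$ given this size. Adding a random element shows that $(g_y-g_{y+1})^2\le\mathbb E(\psi\mid y)$. Since $q$ is unimodal, $q(y')q(y'')\le q(y)$ whenever $y'\le y\le y''$. By the Cauchy–Schwarz inequality, the variance of $g_y$ is at most $(N+1)^3\,\mathbb E\psi$.

Summing over the colors and averaging over $x$, this part contributes at most $m^C\Psi_U/n_U$.

*The variance of $f$.* Let $\widetilde n=\sum_xe^{H(x)}$. By Lemma 4, $W\le e^H$ everywhere, and $W\ge e^H/2$ at central points. By Lemma 5, $\widetilde n/4\le n_U\le\widetilde n$. So the true distribution $W/n_U$ of $x$ is at most $4\nu$, and the variance of $f$ is at most
$$4\operatorname{Var}_\nu f\le2\sum_j\sum_x\nu(x)\,(\partial_jf(x))^2 . \tag{9}$$
The points that are not central contribute at most $\delta/4$ to the right side.

Fix a central $x$ and a component $j$. Transfer the edges of this component to the opposite side one at a time, in their order along the path or cycle. This takes $\ell\le L$ steps. At every stage, each side becomes a matching after at most two edges are deleted.

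Each step changes at most one of the numbers $X_i$, and changes it by 1. Let $X_i^{(s)}$ be the values after $s$ steps. Let $\mathcal Y_s$ be the set of choices of spare edges for which both sides then meet all quotas. Every such choice gives a pair of almost solutions with union $U$.

Throughout, $|X_i^{(s)}|\le N_i/L+L\le2N_i/L\le N_i/10$. Since $h_i$ is even, Lemma 4 gives $|h_i'|\le C/L$ on $[-2N_i/L,\,2N_i/L]$. Hence
$$|\mathcal Y_s|=\prod_i\Phi_i(X_i^{(s)})\ge\tfrac12\exp\sum_ih_i(X_i^{(s)})\ge e^{H(x)}/C .$$
In particular $\nu(x)\le C|\mathcal Y_s|/n_U$.

The uniform distributions on $\mathcal Y_s$ and $\mathcal Y_{s+1}$ can be coupled so that they differ in at most one edge. To see this, note that at most one color is affected, and its interval of allowed sizes moves by 1. Let $y$ and $y'$ be binomial variables conditioned on $[a,b]$ and $[a+1,b+1]$. Comparing likelihood ratios shows that $y\le y'\le y+1$ in the stochastic order. So the quantile coupling has $y'-y\in\{0,1\}$. Now take the first $y$ and the first $y'$ spare edges in one random order.

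Under this coupling the first side changes in at most two edges per step. Write $S(x,j,s,Y)$ for the first side after $s$ steps with spare edges $Y$. By the Cauchy–Schwarz inequality,
$$\nu(x)(\partial_jf(x))^2\le\nu(x)\,\ell\sum_{s<\ell}\frac1{|\mathcal Y_s|}\sum_{Y\in\mathcal Y_s}\psi(S(x,j,s,Y))\le\frac{Cm}{n_U}\sum_{s<\ell}\sum_{Y\in\mathcal Y_s}\psi(S(x,j,s,Y)).$$
For fixed $j$ and $s$, the set $S(x,j,s,Y)$ determines $x$ and $Y$. So the central points contribute at most $m^C\Psi_U/n_U$ to (9). This proves (8).

*Averaging over $U$.* Given $U$, the matchings $I$ and $F$ have the same distribution. Also $\Pr(U)=n_Uw(U)/Z^2$. By Lemma 3 and (8),
$$\operatorname{Var}_\pi g=\tfrac12\mathbb E\big(g(I)-g(F)\big)^2\le\frac\delta2+2\sum_{U\text{ good}}\Pr(U)\operatorname{Var}(g(I)\mid U)\le\delta+m^C\sum_{S,T}\frac{w(S)w(T)}{Z^2}\psi(S).$$
The last sum is over pairs of almost solutions, and (5) completes the proof. ∎

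## 6 Algorithm for Any Number of Colors

**THEOREM 2** *There is an absolute constant $C_1$ with the following property. Suppose that (A) and (B) hold, that every activity is at least $m^{-2}$, and that*
$$r_i\ge C_1D^{10}\log^5(m/\varepsilon)\quad\text{for every color } i .$$
*Then Problem 1 is solved by a randomized algorithm in time polynomial in the input length, $D$ and $1/\varepsilon$.*

With unit activities and bounded colors we may take $D=\Delta$, and the size of the quotas is the only hypothesis.

If $D>m$, there are no exact colors, all quotas are vacuous, and [10] applies. So let $D\le m$. Because Theorem 1 has an error term, the chain needs a good starting distribution. We obtain one by changing the activities slowly.

**Step 1:** For each exact color $i$, add $2r_i$ node disjoint *dummy* edges of that color on new nodes. There are now at most $3m$ edges.

**Step 2:** Give an original edge $e$ activity $t\lambda_e$, and each dummy edge activity $u$. Let $\xi$ be the largest power of $1+1/(3m)$ below $(\varepsilon/m)^{c}$, where $c$ is a large constant. Move $(t,u)$ from $(\xi,1)$ to $(1,1)$, and then to $(1,\xi)$, changing one coordinate by a factor $1+1/(3m)$ at a time. This gives weights $w_s$, sums $Z_s$ and distributions $\pi_s$ for $s=0$ to $q$, where $q=O(m\log(1/\xi))$.

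**Step 3:** To sample from $\pi_s$, start with a uniform choice of $r_i$ dummy edges of each exact color. Then run Procedure 2 for $T$ steps with each of $w_1,\dots,w_s$ in turn. The number $T$ is fixed below.

**Step 4:** Estimate each ratio $Z_{s+1}/Z_s=\mathbb E_{\pi_s}[w_{s+1}/w_s]$ from independent samples. Output the product of these estimates and $\prod_{i\text{ exact}}\binom{2r_i}{r_i}$. For the random matching, output a sample from $\pi_q$. If it contains a dummy edge, output a fixed solution matching instead.

**Proof of Theorem 2.** Every instance in Step 2 satisfies (A). It satisfies (B) through the dummy edges when $u=1$, and through the original edges when $t=1$. All activities lie in $[1/K,K]$ with $K=m^2/\xi$. Take $\delta=\xi^2$. For large $C_1$, Theorem 1 applies to all these instances. Let $\Gamma$ be its coefficient of $\mathcal E$, which is polynomial in $m/\varepsilon$.

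The density $g=\pi_{s-1}/\pi_s$ takes values in $[0,3]$, and so do its images under powers of the transition matrix $P$ for $\pi_s$. Since $P$ has nonnegative eigenvalues, $\operatorname{Var}(Pg)\le\operatorname{Var}g-\mathcal E(g)$. By Theorem 1 and induction,
$$\operatorname{Var}(P^Tg)\le9(1-1/\Gamma)^T+9\delta .$$
So $T=\lceil\Gamma\log(1/\delta)\rceil$ steps take $\pi_{s-1}$ to within total variation distance $3\xi$ of $\pi_s$.

By Lemma 1(i), a sample from $\pi_0$ contains an original edge with probability at most $m^2\xi$. A sample from $\pi_q$ contains a dummy edge with probability at most $2m\xi$. So $Z_0$ is within a factor $1+O(m^2\xi)$ of the product of binomial coefficients in Step 4, and $Z_q$ is within such a factor of $Z$.

Errors in total variation add along Step 3, so every sample has error at most $(m^2+3q)\xi$. For large $c$ this is less than $\varepsilon/(100q)$. The variables $w_{s+1}/w_s$ lie in $[1/3,3]$. Hence $O(q^2\varepsilon^{-2}\log q)$ samples per ratio estimate all the ratios to within factors $1\pm\varepsilon/(4q)$, with probability at least $3/4$. Both outputs therefore have the required accuracy. ∎

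**COROLLARY 1** *Color $K(n,n)$ with any number of colors, and let $(r_i)$ be a requirement vector with $\sum r_i\le n$. Let $0<\alpha\le1\le\beta$. Suppose every color with $r_i>0$ is nonempty and satisfies the following.*

*(i) Each node meets at most $\beta|E_i|/n$ edges of color $i$.*

*(ii) Every matching with at most $\sum_jr_j$ edges leaves at least $\alpha|E_i|$ edges of color $i$ free.*

*(iii) $r_i\ge C(\beta/\alpha)^{10}\log^5(n/\varepsilon)$, for a suitable absolute constant $C$.*

*Then the matchings with exactly $r_i$ edges of each color can be counted and sampled uniformly, with error $\varepsilon$, in randomized time polynomial in $n$ and $1/\varepsilon$.*

**Proof.** Delete the colors with $r_i=0$, and give each edge of color $i$ activity $r_i/(\alpha|E_i|)$. All solution matchings have the same weight. Condition (B) follows from (ii), and (A) follows from (i) with $D=\beta/\alpha$. ∎

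For example, suppose every color class is regular, as in a Latin square. Then (i) and (ii) hold with $\beta=1$ whenever $\sum r_i\le(1-\alpha)n/2$.

For a second example, fix $\zeta>0$ and color the edges independently and uniformly with at most $n/\log^2n$ colors. By Chernoff's inequality and a union bound over pairs of node sets, with high probability (i) and (ii) hold with $\beta=2$ and $\alpha=\zeta^2/2$, for all vectors with $\sum r_i\le(1-\zeta)n$.

## 7 Algorithm for a Fixed Number of Budgets

We now replace (2) by $k$ inequalities $a(M)\le B$, where $a(M)=\sum_{e\in M}a_e$. The vectors $a_e$ and $B$ are nonnegative and rational, and are written in binary. Here $k$ is fixed, and nothing is assumed about degrees or the sizes of the budgets. Constants in this section may depend on $k$.

Cutting the union of two matchings to balance several costs is a known device in optimization [6]. We use a counting version of it. It rests on the Hobby–Rice theorem [8]: for $d$ integrable functions on an interval, at most $d$ cuts divide the interval so that the odd numbered pieces carry half the integral of each function.

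**LEMMA 6** *Let $\mu$ be the distribution proportional to $w$ on all matchings of a graph with at most $m$ edges, where $m\ge2$ and all activities are at most 1. Let $y_e\in[0,1]^d$ and $y(M)=\sum_{e\in M}y_e$. There is an integer $A$, depending only on $d$, such that*
$$\mu\big(\|y(M)-\mathbb Ey\|_\infty\le A\big)\ge m^{-A}.$$

**Proof.** Call a point $u$ *$s$-likely* if $\mu(\|y(M)-u\|_\infty\le s)\ge m^{-s}$. We claim that if $u$ is $s$-likely and $u'$ is $s'$-likely, then their midpoint is $((s+s')/2+c)$-likely, where $c$ depends only on $d$.

Take matchings $I,F$ in the two events. List the edges of $I\triangle F$ along its components, in an order that depends only on $I\triangle F$. Give each edge a unit interval, with density $y_e$ if $e\in F$ and $-y_e$ if $e\in I$. Apply the Hobby–Rice theorem, round the cuts to integers, and exchange the edges of the odd pieces between $I$ and $F$.

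A node can now be covered twice on one side only at a cut, or at the start of a cycle that was cut. Delete one edge at each of these at most $2d$ nodes. We get two matchings, each with $y$ within $3d$ of $(y(I)+y(F))/2$. The product of their weights is at least $w(I)w(F)$. They determine $(I,F)$ once the cuts and the deleted edges of each side are known, so the map is $m^{O(d)}$-to-one. This proves the claim.

Now let $u,u'$ both be $s$-likely. Each dyadic point of the segment between them is the midpoint of an endpoint and a point with fewer binary digits. By induction it is $(s+2c)$-likely. So every point of the segment is $(s+2c+1)$-likely. By Carathéodory's theorem, every convex combination of $s$-likely points is $(s+d(2c+1))$-likely.

Round $y(M)$ down to an integer vector, which has at most $(m+1)^d$ values. The values of probability below $(m+1)^{-d-1}$ have total probability at most $1/(m+1)$. The others are $(2d+2)$-likely, and $\mathbb Ey$ is within distance 2 of their convex hull. ∎

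**THEOREM 3** *For each fixed $k$, there is a fully polynomial randomized approximation scheme for the number $N$ of matchings of an arbitrary graph that satisfy $k$ budgets with nonnegative costs.*

**Proof.** Take $A$ from Lemma 6 with $d=k+1$, and put $h=A+1$. Matchings with fewer than $h$ edges are counted by enumeration. For each $i$, order the edges by their $i$th cost, breaking ties by a fixed rule. The *type* of a larger matching is $(T_1,\dots,T_k)$, where $T_i$ consists of its $h$ most expensive edges in order $i$.

There are at most $m^{kh}$ types. A type occurs within the budgets precisely when $T=\bigcup T_i$ is itself a matching of that type within the budgets. Fix such a type, and put $b=B-a(T)$.

Let $G'$ consist of the edges that avoid the nodes of $T$, rank below all of $T_i$ in each order $i$, and have $a_e\le b$. The matchings of this type within the budgets are the sets $T\cup M$, where $M$ is a matching of $G'$ with $a(M)\le b$.

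Let $d_i$ be the least $i$th cost in $T_i$. Every edge of $G'$ has $i$th cost at most $d_i$, and $b_i+hd_i\le B_i$. For vectors $t\ge0$ with $t_i=0$ whenever $b_i=0$, put
$$\Theta(t)=\sum_Me^{t\cdot(b-a(M))},$$
where the sum is over all matchings of $G'$. We claim that
$$\min_t\Theta(t)\le m^{O(1)}N. \tag{10}$$

Since $\Theta(t)\ge e^{t\cdot b}$ and $\Theta(0)\le2^m$, a minimizer $t$ exists and satisfies $t\cdot b\le m$. Let $\mu$ have activities $e^{-t\cdot a_e}$. The optimality conditions give $\mathbb Ea\le b$ and $t\cdot\mathbb Ea=t\cdot b$.

An edge with $t\cdot a_e>5\log m$ appears in $M$ with probability at most $m^{-5}$. Condition on the absence of all such edges, an event of probability at least $1-m^{-4}$. The $i$th cost of $M$ is at most $md_i$, and $t\cdot a(M)\le m^2$. So the conditioning changes their means by at most $d_i$ and 1 respectively.

Apply Lemma 6 to the remaining edges. The coordinates of $y_e$ are the $i$th costs divided by $d_i$ (or 0 if $d_i=0$), together with $t\cdot a_e/(5\log m)$. We obtain a family of matchings, of $\mu$-probability at least $m^{-A}/2$, that satisfy
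$$a(M)\le B,\qquad t\cdot(b-a(M))\le1+5A\log m .$$
Each of them is counted in $N$, and each has probability at most $e\,m^{5A}/\Theta(t)$. This proves (10).

Rounding each $t_ib_i$ up to an integer multiplies $\Theta$ by at most $e^k$. So it suffices to consider $(m+1)^k$ values of $t$. For activities at most 1, Jerrum and Sinclair [10] give a fully polynomial scheme for the weighted sum of matchings, and a corresponding sampler. Use the scheme to find $t$ with $\Theta(t)\le m^{O(1)}N$. The number of matchings of our type is
$$\Theta(t)\;\mathbb E_\mu\big[e^{t\cdot(a(M)-b)}\,\mathbf 1_{a(M)\le b}\big].$$
The variable in brackets lies in $[0,1]$. So polynomially many samples estimate this number with additive error at most $\varepsilon N/m^{kh}$. Sum over the types. ∎

## 8 Computational complexity of small quotas

The last result shows that the quotas in Theorem 2 must grow at least linearly with $D$. We use Petrank's theorem [18] on three dimensional matching. Consider instances with three ground sets of size $n$, in which each element lies in at most three triples. For some $\gamma>0$, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\gamma)n$ disjoint triples.

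**THEOREM 4** *There is an absolute constant $c$ such that the following holds for every $r\ge1$. Unless NP = RP, no randomized polynomial time algorithm approximates $Z$ within a factor 2 on bipartite instances with integer activities, all colors bounded with quota $r$, and $D\le cr$.*

**Proof.** Let $\lambda$ be a large integer constant. For each triple $(u,v,i)$, make an edge $uv$ of color $i$ and activity $\lambda$. For each color, add $r-1$ node disjoint edges of that color on new nodes, with activity $\lambda r$. Then (A) holds with $D=3\lambda r$. Put $Z'=Z/(\lambda r)^{(r-1)n}$.

If there are $n$ disjoint triples, then $Z'\ge\lambda^n$.

A matching that uses $j$ original edges of a color must omit at least $j'=\max(j-1,0)$ of its added edges. So the added edges of this color contribute to $Z'$ a factor
$$\sum_{s\ge j'}\binom{r-1}s(\lambda r)^{-s}\le e\,\lambda^{-j'}.$$
Hence a matching of original edges that uses $\ell$ distinct colors contributes at most $e^n\lambda^\ell$. Such a matching contains $\ell$ disjoint triples, and there are at most $2^{3n}$ matchings of original edges. If at most $(1-\gamma)n$ triples are disjoint, then $Z'\le(8e)^n\lambda^{(1-\gamma)n}$. For large $\lambda$ this is less than $\lambda^n/5$.

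So an approximation within a factor 2 distinguishes the two cases. This would put NP in BPP, and therefore give NP = RP. ∎

The reduction remains polynomial when $r$ grows polynomially with $n$. It is open which power of $D$ between 1 and 10 is the right one, and whether the logarithmic factor in Theorem 2 can be removed.
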